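\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Distributed Control and the Mean Delay Region of Multihop Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Throughput optimal control of a multihop wireless network does not ensure that flows get the end-to-end mean delays they ask for, even when these delays are attainable. We study networks with fixed routes, i.i.d.\ arrivals and i.i.d.\ finite-state channels. Each node sees its own queues and channels, shares a random seed with the others, and can send one control bit per slot to its neighbours. Further observations and messages are allowed. We give a distributed discrete review policy that needs no prior knowledge of the statistics. It is throughput optimal when the arrivals have finite mean. Suppose also that they have finite variance, and that a slot without arrivals has positive probability. Then the policy meets every vector of finite mean delay requirements that is met by some policy with the same observations, even one designed for the true statistics. The requirements need no slack. We also characterize the attainable delays through finite horizon problems, with an error bound for bounded arrivals. The guarantees are asymptotic, and the computation is not efficient.
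\end{abstract}

\section{Introduction and Literature Review}
The nodes of a multihop wireless network share a medium, and each of them sees only a part of the network state. The flows they carry may have different Quality-of-Service (QoS) requirements, a common one being a bound on the end-to-end mean delay. A throughput optimal policy stabilizes all arrival rates in the interior of the capacity region, without being told the rates. We seek the analogue for delay: one distributed policy that meets the requirements whenever any distributed policy can.

Krishnan and Sharma \cite{KS17} proposed Queue Weighted Discrete Review (QWDR) for this problem. It is a backpressure rule \cite{TE92} that gives more weight to flows whose backlog exceeds a target, and it takes decisions at review instants, as in \cite{Mag00}. Their main theorem states that QWDR is throughput optimal. The analysis takes a network-wide optimization to be solved exactly at each review, and the delay performance is shown by simulation. A diffusion approximation is given in \cite{KS18}. Throughput optimality is also known for distributed schemes based on gossip \cite{MSZ06} and carrier sensing \cite{JW10}.

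Several works prove delay guarantees. In \cite{JS08}, mean delay proportional to the hop count is obtained at a constant factor loss of throughput. The bounds of \cite{XE10} use admission control. Per-packet deadlines are treated in \cite{SK16}, where late packets are discarded and there is no interference, and in \cite{JM26} for deterministic traffic. All feasible mean delay requirements can be met adaptively in a single multiclass queue \cite{LN12}.

Our problem is closest to that of Neely and Supittayapornpong \cite{NS09}. They meet mean delay constraints in a centralized single-hop system, assuming slack in the constraints. The delay constrained queues have finite buffers, and are emptied at random times by dropping packets. For infinite buffers, Liu, Xie and Modiano \cite{LXM20} approach the least total backlog by combining a learned policy with a stabilizing one, assuming a Lyapunov condition on the optimal policies of truncated systems. Adler and Subramanian \cite{AS23} bound the Bayesian regret under uniform ergodicity assumptions. Both works have a single cost and a controller that sees the whole state. Learning by several controllers is studied in \cite{AM15}, for a discounted cost and partial history sharing. For general partially observed systems, the optimal average cost cannot even be approximated by an algorithm \cite{MHC03}.

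For networks with fixed routes, i.i.d.\ inputs, a shared seed and a one-bit control channel, we prove the following.
\begin{itemize}[noitemsep,topsep=0pt]
\item A distributed policy that is not given the statistics is throughput optimal for arrivals of finite mean. If the variance is finite and slots without arrivals occur, it also meets every attainable vector of finite mean delay requirements, including those on the boundary (Theorem \ref{main} and Corollary \ref{qos}). No packet is dropped.
\item The comparison is with all policies that have the same observations, and no ergodicity assumption is made on them. If every node sees everything, they include all centralized policies.
\item Under the same conditions, a delay vector is attainable if and only if it is attainable in expectation over every finite horizon from an empty network. For bounded arrivals, horizon $L$ gives the optimal delay cost to within $O(1/\log L)$ (Theorem \ref{approx}).
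\end{itemize}
We know of no earlier policy that attains the mean delay region of a general multihop network under distributed information. The result has limits. Our policy has growing memory, so stability is meant in a time average sense. Its reviews involve an exhaustive search, and we prove no convergence rate for it.

The proof borrows the monotonicity argument of Loynes \cite{Loy62}, stationary randomized schedules \cite{GNT06}, renewal frames \cite{NS09}, a stabilizing fallback \cite{LXM20}, and the reserved flags of link layer framing \cite{BG92}. Two further steps are needed. We show that any policy with finite delays can be cut into frames that leave little backlog behind. We also show that the nodes can agree to run such a frame only from an empty network, while the frame itself uses the control channel.

Section II sets up the model and Section III gives the policy. Section IV characterizes the delay region and proves the main theorem. Section V bounds the finite horizon error, and Section VI concludes.

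\section{System Model and Problem Formulation}
We use the network of \cite{KS17}, with the channel redrawn in every slot and with an explicit account of what each node knows. There are $N$ nodes and a set $F$ of flows with fixed loop-free routes. A node keeps one queue for each flow it forwards, and $\mathcal K$ is the set of all queues. Write $j\to k$ if queue $k$ follows queue $j$ on a route, and let $(Ru)_k=u_k-\sum_{j\to k}u_j$. For $x\in\mathbb R^{\mathcal K}$, let $\bar x\in\mathbb R^F$ be the vector of its totals over the queues of each flow. The $\ell_1$ and Euclidean norms are $|\cdot|$ and $\|\cdot\|$. Inequalities between vectors are componentwise.

The input in slot $t$ is $\omega(t)=(m(t),A(t))$. Here $m(t)$ is the channel state, which takes finitely many values, and $A(t)\in\mathbb Z_+^{\mathcal K}$ counts the exogenous arrivals. The two sequences are i.i.d.\ and independent of each other. The components of either may be dependent. Let $\lambda=\E A$ be finite, with $\bar\lambda_f>0$ for all $f$, and let $p_0=\Prob(A=0)$.

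In slot $t$, node $i$ takes an action $b_i(t)$ from a finite set. An action is a plan for the slot. It may make the transmission depend on the current channel gains known to the node, and on a bounded number of control messages received during the slot. The joint action $b(t)$ and the channel determine the numbers of packets sent successfully from the queues,
\[
S(t)=S(b(t),m(t))\in\mathbb Z_+^{\mathcal K},\qquad |S(t)|\le\mu,
\]
where $\mu\ge1$. The function $S$ describes rates and interference. At the end of the slot, node $i$ observes $\psi_i(b(t),\omega(t))$. From a fixed $Q(0)$, the queues evolve as
\begin{equation}
Q_k(t+1)=(Q_k(t)-S_k(t))^++\sum_{j\to k}S_j(t)+A_k(t).\label{dyn}
\end{equation}
Thus a node that sends more than it holds pads the transmission with dummy packets, which then count as ordinary backlog. For a policy that never pads, \eqref{dyn} is the queue equation of \cite{KS17}.

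The functions $S$ and $\psi_i$ are known. They are arbitrary, apart from three conditions.
\begin{enumerate}[label=(A\arabic*),noitemsep,topsep=2pt,leftmargin=*]
\item Node $i$ knows its initial queues, and observes the packets that enter and leave them. It therefore knows its queue lengths. It also observes a component $m_i$ of the channel state $m=(m_1,\dots,m_N)$.
\item A node can cap its transmissions. That is, for any action and any caps $c_k\in\mathbb Z_+$ on its queues, it has an action that replaces these $S_k$ by $\min(S_k,c_k)$ and changes no other component of $S$.
\item Each action contains a control bit that can be set freely and does not affect $S$. It is observed by the neighbours of the node in a fixed connected graph.
\end{enumerate}

\begin{definition}
A \emph{distributed policy} chooses each $b_i(t)$ as a function of the past actions and observations of node $i$, and of a common random seed independent of the inputs.
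\end{definition}

From now on, all policies are distributed in this sense. When $\psi_i(b,\omega)=(b,\omega)$ for all $i$, every causal centralized policy is included.

For a distribution $\alpha$ on joint actions, let $s(\alpha)=\sum_b\alpha_b\,\E S(b,m)$.

\begin{definition}
The \emph{capacity region} $\Lambda$ consists of the $\lambda\ge0$ with $\lambda\le Rs(\alpha)$ for some $\alpha$. The network is \emph{stable} if, almost surely,
\[
\lim_{r\to\infty}\limsup_{T\to\infty}\frac1T\,\#\{t<T:|Q(t)|\ge r\}=0.
\]
\end{definition}

If $Q$ is an irreducible Markov chain, stability is the same as positive recurrence. No policy is stable outside $\Lambda$, because $Q(T)\ge\sum_{t<T}(A(t)-RS(t))$. The scheduling model of \cite{KS17} is the case where a plan may depend on all of $m$, and links succeed when they respect the interference sets. Then $\Lambda$ contains the capacity region defined there.

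Throughout, $\lambda$ is in the interior of $\Lambda$, meaning that
\begin{equation}
Rs(\alpha)\ge\lambda+3\epsilon\one\quad\text{for some $\alpha$ and some }\epsilon>0.\label{slack}
\end{equation}
Summing the components shows that $|\lambda|<\mu$.

We measure the delay of flow $f$ by
\[
D_f(T)=\frac{1}{\bar\lambda_fT}\sum_{t<T}\bar Q_f(t).
\]
By Little's law, its limit is the end-to-end mean delay if there is no padding, and an upper bound on that delay otherwise. A policy \emph{meets} the requirement $d\in(0,\infty)^F$ if $\limsup_T D_f(T)\le d_f$ almost surely for all $f$.

QWDR can miss a requirement that is attainable. Let two one-hop flows with Bernoulli arrivals leave the same node over links of unit rate. Strict priority gives the first flow delay one, and the second a finite delay. The weights of QWDR are bounded, so it makes the first flow wait whenever the second queue is a large enough multiple of the first.

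We treat a slightly more general objective. Let $\Phi$ be a norm on $\mathbb R^F$ that is nondecreasing on $\mathbb R_+^F$. We minimize $\Phi(D(T))$ in the long run. A requirement $d$ corresponds to $\Phi(D)=\max_f|D_f|/d_f$, and a sum of delays with positive weights is another example. Put $\Psi(y)=\Phi((y_f/\bar\lambda_f)_{f\in F})$.

\section{Local Tables and Distributed Implementation}
The policy alternates between a randomized schedule, which empties the network, and frames in which each node follows a precomputed local rule.

Call an interval of $h$ slots \emph{overloaded} if more than $2\mu h$ packets arrive in it. Call $(\ell,L)$ \emph{admissible} if $\ell\ge N$ is an integer, $L$ is a power of two, and
\[
\ell^5\le L\le2^{\ell/2}.
\]
Cut the first $N\ell$ of $L$ slots into $N$ \emph{windows} of $\ell$ slots each. A \emph{table} of level $\ell$ and length $L$ is a deterministic policy for $L$ slots, together with a \emph{key} in $\{0,1\}^\ell$. We require that the control bits of a node never spell the key in a window, whatever the node observes.

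Run a table from an empty network, and set
\[
Y=\sum_{t<L}\bar Q(t),\qquad Z=|Q(L)|,
\]
except that $Y=0$ and $Z=0$ if the $L$ slots are overloaded. By \eqref{dyn},
\begin{equation}
|Y|\le3\mu L^2,\qquad Z\le3\mu L.\label{bdd}
\end{equation}
Among tables with the same key that act alike in the absence of overload, we keep only one. This leaves finitely many tables of each level. A \emph{mixed table} is a distribution on the tables with a given $(\ell,L)$. Its \emph{score} is
\begin{equation}
J=\frac{\Psi(\E Y)+\sqrt\ell\;\E Z^2}{L}.\label{score}
\end{equation}
For each $L$, minimizing $J$ is a finite convex program. It is a linear program for the two examples of $\Phi$ above.

\subsection{Distributed Restart}
A table should be run from an empty network, but a node may know only its own queues. The nodes therefore begin with a \emph{trial}.

At the start of a trial, a node is \emph{alarmed} if it holds a packet. Nodes that are not alarmed follow the table. An alarmed node sends the key on its control bit in each remaining window, and otherwise takes a fixed action. A node that receives the key from a neighbour in a window becomes alarmed. After $N$ windows, alarmed nodes abort, and the others complete the table.

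\begin{lem}\label{trial}
If the network is empty when a trial starts, all nodes follow the table for $L$ slots. Otherwise all nodes abort after $N\ell$ slots.
\end{lem}
\begin{proof}
A node that follows the table never sends the key. So if no node is alarmed at the start, none becomes alarmed. Otherwise the alarm advances one hop per window in a connected graph on $N$ nodes.
\end{proof}

A trial that starts from an empty network is called a \emph{frame}.

\subsection{Algorithm Description}
Fix a threshold $\Theta\in(0,\infty]$ and integers $\ell_n\to\infty$ with $\ell_n=o(n)$. Epoch $n$ consists of the slots $2^n\le t<2^{n+1}$.

An epoch opens with a \emph{review}. The nodes use their control bits to flood their components of the first $\lceil2^{n/2}\rceil$ inputs, with arrival counts clipped at $2^n$. On a fixed timetable this takes $O(n2^{n/2})$ slots. All nodes then have the same empirical law of $\omega$. Quantities computed from this law carry a hat. In particular, $\hat J$ uses $\hat\lambda$ in $\Psi$.

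In a \emph{safe slot} with distribution $\alpha$, the nodes draw $b\sim\alpha$ from the seed, and cap their transmissions at their queue lengths. The complete policy, Local Table Discrete Review (LTDR), is Algorithm \ref{alg}.

\begin{algorithm}[h]
\caption{LTDR in epoch $n$, at every node}
\label{alg}
\begin{algorithmic}[1]
\State Carry out the review, using safe slots with $\alpha_{n-1}$.
\State Choose $\alpha_n$ to maximize $\min_k(R\hat s(\alpha)-\hat\lambda)_k$.
\State Choose a mixed table of level $\ell_n$, of any admissible length $L_n$, to minimize $\hat J$. Accept it if $\hat J\le\Theta$.
\While{the epoch has not ended}
\State If the mixed table was accepted and at least $L_n$ slots remain, toss a coin with success probability $\ell_n^{-4}$.
\State On a success, draw a table and run a trial. In all other cases, run one safe slot with $\alpha_n$.
\EndWhile
\end{algorithmic}
\end{algorithm}

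Coins and draws come from the seed, and all nodes break ties alike. By Lemma \ref{trial}, the nodes always agree on where they are in the algorithm. Early epochs that are too short for a review consist of safe slots with an arbitrary fixed $\alpha$. Nothing is accepted if level $\ell_n$ has no admissible length, or if some flow has no sampled arrival.

\section{Finite Horizon Limit}
Below, $C$ and $c$ are positive constants that may change from line to line. They may depend on the network, the input law and $\Phi$, but not on levels, lengths or times.

\begin{definition}
Let $\cD_L$ be the set of $d\in\mathbb R^F$ such that $\E D(L)\le d$ under some policy started from an empty network. The policy may depend on the input law. Put
\[
\cD=\bigcap_{L\ge1}\cD_L,\qquad\Phi_L=\inf_{\cD_L}\Phi,\qquad\Phi^*=\inf_{\cD}\Phi.
\]
\end{definition}

Deterministic policies form a countable product of finite sets, which is compact. On it, $\E D(L)$ is continuous by dominated convergence. The seed yields the convex hull of these values. Hence $\cD_L$ and $\cD$ are closed and convex.

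Fix a policy and a time $s$. Let $X^s(t)$, $t\ge s$, solve \eqref{dyn} with the actual $S(t)$ and $A(t)$, but with $X^s(s)=0$. Define
\[
Y_{s,L}=\sum_{t=s}^{s+L-1}\bar X^s(t).
\]
Let $Z_{s,L}=|X^s(s+L)|$ if $[s,s+L)$ is not overloaded, and $Z_{s,L}=0$ if it is. We use three properties of these restarted queues.

First, \eqref{dyn} is monotone in $Q(t)$. So $X^{s'}(t)\le X^s(t)\le Q(t)$ for $s\le s'\le t$.

Second, condition on the seed and the inputs before $s$. This fixes all local histories up to $s$. The later actions of each node are functions of its own later observations, and observations depend only on actions and inputs. Hence $X^s$ is conditionally the queue process of a distributed policy started from an empty network. We call this the \emph{restart property}. The restarted policy may pad, which is why \eqref{dyn} allows padding.

Third, $|X^s(t)-X^{s+L}(t)|$ is at least $z=Z_{s,L}$ at time $s+L$, and it falls by at most $\mu$ per slot. Since $z\le3\mu L$, it is at least $2z/3$ in the first $\lceil z/(3\mu)\rceil\le L$ slots. Therefore
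\begin{equation}
\begin{gathered}
Y_{s,2L}=Y_{s,L}+Y_{s+L,L}+e,\\
e\ge0,\qquad|e|\ge Z_{s,L}^2/(5\mu).
\end{gathered}\label{double}
\end{equation}

We also use two standard facts.
\begin{enumerate}[label=(F\arabic*),noitemsep,topsep=2pt,leftmargin=*]
\item If $M$ is a locally square integrable martingale with predictable variation $\langle M\rangle$, then $M_i=O(1+\langle M\rangle_i^{0.6})$ almost surely \cite[Ch.~2]{HH80}. In particular, if at most $T$ increments occur before time $T$, each bounded by $T^{o(1)}$, their sum is $o(T)$.
\item Since $|\lambda|<\mu$, the recursion $W(t+1)=(W(t)+|A(t)|-\mu)^+$ has a finite solution such that $(W(t),A(t))$ is stationary and ergodic, with $W(t)$ independent of $A(t)$ \cite{Loy62}. Moreover, $\E W<\infty$ if and only if $\E|A|^2<\infty$ \cite{KW56}.
\end{enumerate}

\begin{thm}\label{converse}
Under any policy, almost surely every finite limit point of $D(T)$ lies in $\cD$. So does every finite limit point of $\E D(T)$. In particular, $\liminf_T\Phi(D(T))\ge\Phi^*$ almost surely.
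\end{thm}
\begin{proof}
Fix $L$ and let $I=\lfloor T/L\rfloor$. By monotonicity,
\[
\sum_{t<T}\bar Q(t)\ge\sum_{j<I}Y_{jL,L}.
\]
Let $y_j$ be the mean of $Y_{jL,L}$ given the seed and the inputs before $jL$. Then $|y_j|\le2\mu L^2$. By the restart property, $(y_{j,f}/(\bar\lambda_fL))_f\in\cD_L$. Averages of these vectors also lie in $\cD_L$, which is closed, convex and closed upwards. Taking expectations shows that the limit points of $\E D(T)$ lie in $\cD_L$.

Next, $Y_{jL,L}$ is the sum of a fixed linear function of the arrivals in its block and a term of norm at most $2\mu L^2$. The strong law for the first part and (F1) for the second give $\sum_{j<I}(Y_{jL,L}-y_j)=o(I)$. So the limit points of $D(T)$ lie in $\cD_L$ almost surely. Now intersect over $L$.
\end{proof}

The next lemma turns finite horizon policies into tables. By \eqref{double}, backlog left at the end of a block raises the cost of blocks twice as long. The cost is bounded, so this backlog must be small at some block length.

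\begin{lem}\label{tables}
(a) Let $(\ell,L)$ be admissible, and define $Y$ and $Z$ for an arbitrary policy as for a table. Some mixed table has values of $\E Y$ and $\E Z^2$ within $C$ of those of the policy.

(b) For all large $\ell$ and all $M\ge4^\ell$, some mixed table of level $\ell$ satisfies
\[
\frac{\Psi(\E Y)}L\le\Phi_M+\frac{C(1+\Phi_M)}\ell,\quad
\frac{\E Z^2}L\le\frac{C(1+\Phi_M)}\ell.
\]
\end{lem}
\begin{proof}
(a) Draw the key uniformly and independently. A node that is about to complete the key in a window flips its last bit. This changes the run only if, in the original run, one of $N$ nodes spells the key in one of $N$ windows. That event has probability at most $N^22^{-\ell}$. Now use \eqref{bdd} and $L^2\le2^\ell$.

(b) Take a policy that attains $\Phi_M$, and continue it arbitrarily after time $M$. Let $q=M^{-1}\sum_{t<M}\E\bar Q(t)$, so that $\Psi(q)=\Phi_M$. Let $s$ be independent and uniform on $\{0,\dots,M-1\}$, and put
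\[
y_L=\E Y_{s,L}/L,\qquad z_L=\E Z_{s,L}^2/L.
\]
For each value of $s$ we have $\E|Y_{s,L}|\le2\mu L^2$. Hence the blocks that extend past $M$ contribute at most $CL^2/M$ to $y_L$. For the same reason, replacing $s$ by $s+L$ changes $y_L$ by at most $CL^2/M$. For $L\le2^{\ell/2+1}$, these errors are at most $C2^{-\ell}$.

Each slot lies in at most $L$ blocks, so monotonicity gives $y_L\le q+C2^{-\ell}\one$ for such $L$. From \eqref{double}, for admissible $L$,
\[
|y_{2L}|\ge|y_L|+\frac{z_L}{10\mu}-C2^{-\ell}.
\]
Sum over the admissible $L$, of which there are at least $\ell/3$ when $\ell$ is large. The sum telescopes, so $z_L\le C(1+|q|)/\ell$ for one of them.

For this $L$, let the nodes draw $s$ and a fictitious history before $s$ from the seed. They then run the restarted policy for $L$ slots. This gives $\E Y\le Ly_L$ and $\E Z^2=Lz_L$. Apply (a), and use $L\ge\ell^5$ and $|q|\le C\Phi_M$.
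\end{proof}

We turn to the behaviour of LTDR. For a trial lasting $h$ slots, let $G$ be $\mu h$ plus the number of arrivals in it. If the trial starts in state $x$, then throughout the trial and at its end,
\begin{equation}
Q\le x+y\quad\text{for some $y\ge0$ with }|y|\le G.\label{growth}
\end{equation}
Without overload, $G\le3\mu h$.

\begin{lem}\label{over}
Let $p=1$, or let $p=2$ and $\E|A|^2<\infty$. If $\ell_n\to\infty$, the sum of $G^p$ over the overloaded trials that end by time $T$ is almost surely $o(T)$.
\end{lem}
\begin{proof}
Fix $r>0$ and let $g(w)=((w-r)^+)^p$. In an overloaded trial with $a$ arrivals, the process $W$ of (F2) rises by at least $\delta=a-\mu h$. Here $\delta>\mu h$ and $G\le3\delta$. Trial lengths tend to infinity, so $\delta\ge2r$ with finitely many exceptions. By convexity, $g(W)$ then rises by at least $g(\delta)\ge(G/6)^p$.

Trials are disjoint, so the sum in question is at most
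\[
O(1)+6^p\sum_{t<T}\big[g(W(t)+|A(t)|)-g(W(t))\big].
\]
The summands are stationary and ergodic. They are dominated by $(W+|A|)^p-W^p$, which is integrable by (F2), and they tend to zero as $r\to\infty$. Apply the ergodic theorem and let $r\to\infty$.
\end{proof}

\begin{lem}\label{est}
Almost surely, for all large $n$,
\begin{equation}
Rs(\alpha_n)\ge\lambda+\epsilon\one.\label{good}
\end{equation}
Moreover, uniformly over mixed tables of level $\ell_n$,
\[
J\le(1+o(1))\hat J+o(1),\qquad\hat J\le(1+o(1))J+o(1).
\]
\end{lem}
\begin{proof}
Since $\E|A|<\infty$, we have $\max_{t<M}|A(t)|=o(M)$, so clipping eventually has no effect. Thus $\hat\lambda\to\lambda$, and $\hat s(\alpha)\to s(\alpha)$ uniformly in $\alpha$. With \eqref{slack}, this gives \eqref{good}.

Merge all inputs with $|A|>2\mu2^{\ell_n/2}$ into one symbol. This does not affect $Y$ or $Z$, and leaves $2^{o(n)}$ symbols. Let $\delta_n$ be the total variation distance between their empirical and true laws. By the Cauchy--Schwarz inequality, $\E\delta_n\le2^{-n/4+o(n)}$. By the Borel--Cantelli lemma, $\delta_n\le2^{-n/5}$ eventually.

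The laws of $L$ inputs differ by at most $L\delta_n$. By \eqref{bdd}, the effect on \eqref{score} is at most $C\sqrt{\ell_n}\,L^2\delta_n=o(1)$. Replacing $\lambda$ by $\hat\lambda$ changes $\Psi$ on $\mathbb R_+^F$ by a factor $1+o(1)$.
\end{proof}

Consider a safe slot in state $x$, with \eqref{good} in force. Let $S$ be the service before capping, and let $u=\min(x,S)$. The state changes by $\Delta=A-Ru$. Since $S_k>u_k$ implies $x_k<\mu$, we have $\langle x,R(S-u)\rangle\le\mu^2$. Hence
\begin{equation}
\E\langle x,\Delta\rangle\le-\epsilon|x|+\mu^2,\qquad\|\Delta\|\le|A|+2\mu.\label{drift}
\end{equation}

Call each safe slot, aborted trial or frame a \emph{step}. Steps that start before $T$ last at most $T^{o(1)}$ slots. So it is enough to bound time averages at the ends of steps, and we do so below. The index $j$ runs over the frames completed by time $T$. Frame $j$ has level $\ell_{(j)}$ and outcome $(Y_j,Z_j)$. We write $\E_j$ for expectation under its mixed table and the true input law. By Lemma \ref{trial}, \eqref{bdd} and (F1),
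\begin{equation}
\sum_j(Y_j-\E_jY)=o(T),\quad\sum_j(Z_j^2-\E_jZ^2)=o(T).\label{mart}
\end{equation}

\begin{lem}\label{cost}
Let $\E|A|^2<\infty$ and $p_0>0$. There are $\ell_0$ and $C$ with the following property. In Algorithm \ref{alg}, let the mixed tables be chosen in any way at the reviews, with $\ell_n=o(n)$. Suppose that in all large epochs the mixed table is accepted and $\ell_n\ge\ell_0$. Suppose also that $\ell_n\to\infty$, or that $|A|\le\mu$ always. Then, almost surely,
\[
\limsup_T\Phi(D(T))\le\limsup_n\frac{\Psi(\E Y)+C(\E Z^2+\ell_n^4)}{L_n},
\]
where the expectations refer to the mixed table of epoch $n$.
\end{lem}
\begin{proof}
\emph{A Lyapunov function.} Let $H(x)$ be the total number of hops that the packets in state $x$ have yet to make. Under \eqref{good}, each $s_k(\alpha_n)\ge\epsilon$, so $\Prob(S_k\ge1)\ge\epsilon/\mu$. A safe slot in a state $x\ne0$ therefore lowers $H$ with probability at least $2\rho$, where $\rho=p_0\epsilon/(2\mu)$. The bounded function $\chi(x)=1-\rho^{H(x)}$ thus has drift at most $-\rho^{H(x)}$ at every $x\ne0$.

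By \eqref{drift}, $\|x\|^2$ has drift at most $-2\epsilon|x|+C$. Put
\[
V(x)=C_1\|x\|^2+C_2\chi(x),\qquad C_1=2/\epsilon.
\]
Choose $C_2$ large enough to handle the finitely many small states. Then, in a safe slot,
\begin{equation}
\E V(x+\Delta)-V(x)\le-3|x|\qquad(x\ne0).\label{V}
\end{equation}
Also $c|x|^2\le V(x)\le C|x|^2$.

\emph{The cost of a step.} Let step $i$ start in state $x_i$. Let $B_i$ be the sum of $|Q(t)|$ over its slots, except that $B_i=0$ for a frame. We bound $\Gamma_i=V(x_{i+1})-V(x_i)+B_i$. For a safe slot, put $\zeta_i=C_1(\|A\|^2-\E\|A\|^2)$. For a trial, put $\zeta_i=CG^2$ if it is overloaded, and $\zeta_i=0$ otherwise. There are four cases.
\begin{itemize}[noitemsep,topsep=2pt]
\item For a frame, $\Gamma_i\le CZ^2+\zeta_i$.
\item For a safe slot with $x_i=0$, $\Gamma_i\le C+\zeta_i$.
\item For a safe slot with $x_i\ne0$, put $\xi_i=\Gamma_i-\zeta_i$. By \eqref{V}, its mean is at most $-2|x_i|$. Expanding the square gives $|\xi_i|\le C|x_i|(1+|A|)$.
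\item For an aborted trial, $x_i\ne0$ and $h=N\ell$. By \eqref{growth}, $\Gamma_i\le C(|x_i|G+G^2)$. So $\Gamma_i\le\xi_i+\zeta_i$, where $\xi_i=C|x_i|(G+h^2)$.
\end{itemize}
Set $\xi_i=0$ in the first two cases.

Whether a slot is safe is decided before its arrivals are seen. So the arrivals in safe slots are i.i.d., and the strong law applies to them. Together with Lemma \ref{over}, this shows that the $\zeta_i$ sum to $o(T)$. If $|A|\le\mu$, there is no overload and Lemma \ref{over} is not needed.

A trial starts with probability at most $\ell^{-4}$, and $\E G^2\le Ch^2$. Hence, if $\ell_0$ is large enough,
\[
\E[\xi_i\mid\text{past}]\le-|x_i|,\qquad\E[\xi_i^2\mid\text{past}]\le C|x_i|^2.
\]
These bounds need \eqref{good} and $\ell\ge\ell_0$, which are determined by the past and fail for only finitely many steps. Let $M_I$ be the sum of the centred $\xi_i$ over the steps $i<I$ at which both hold.

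\emph{Summing the steps.} Let the first $I$ steps end at time $T$, and let $\nu(T)$ count the safe slots among them with $x_i=0$. Then
\begin{multline}
V(x_I)+\sum_{i<I}(B_i+|x_i|)\\
\le M_I+C\sum_jZ_j^2+C\nu(T)+o(T).\label{sum}
\end{multline}
Let $U_I$ be the running maximum of the left side. We have
\[
\langle M\rangle_I\le C\max_{i<I}|x_i|\sum_{i<I}|x_i|\le CU_I^{3/2}.
\]
By (F1), $\max_{i\le I}|M_i|=O(1+U_I^{0.9})$, which is at most $U_I/2+O(1)$. Taking running maxima in \eqref{sum} now gives
\begin{equation}
\sum_{i<I}B_i\le C\sum_jZ_j^2+C\nu(T)+o(T).\label{outside}
\end{equation}

Consider the steps with $x_i=0$ at which the coin is tossed. Each starts a frame with probability $\ell^{-4}$. At these steps, $1-\ell^4\one\{\text{a frame starts}\}$ is a martingale difference. Steps without a toss occupy $o(T)$ slots. So (F1) gives $\nu(T)\le\sum_j\ell_{(j)}^4+o(T)$.

The sum of $|Q(t)|$ over an overloaded frame is at most $G^2$, and these terms total $o(T)$. Combining this with \eqref{mart}, \eqref{outside} and the triangle inequality,
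\[
T\Phi(D(T))\le\sum_j\big[\Psi(\E_jY)+C(\E_jZ^2+\ell_{(j)}^4)\big]+o(T).
\]
The frame lengths sum to at most $T$, and the lemma follows.
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
Consider the network of Section II, satisfying (A1)--(A3), with $\lambda$ in the interior of $\Lambda$. The distributed policy LTDR does not depend on the input law, and has the following properties.
\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item If $\Theta<\infty$, the network is stable. Only $\E|A|<\infty$ is needed.
\item If $\E|A|^2<\infty$, $p_0>0$ and $\Phi^*<\Theta\le\infty$, then $\Phi(D(T))\to\Phi^*$ almost surely. No distributed policy has a smaller lower limit with positive probability.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Here constants may depend on $\Theta$. By Lemma \ref{est}, accepted mixed tables eventually have $J\le2\Theta$. So \eqref{mart} gives
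\begin{equation}
\sum_j(|Y_j|+Z_j^2)\le CT+o(T).\label{frames}
\end{equation}
Fix $r>0$. Let $\phi(x)=\|x\|^2/(2r)$ for $\|x\|\le r$, and $\phi(x)=\|x\|-r/2$ otherwise. Its gradient $x/\max(r,\|x\|)$ has norm at most one and is $(1/r)$-Lipschitz. Hence
\[
\phi(x+\Delta)-\phi(x)\le\langle\nabla\phi(x),\Delta\rangle+\min\Big(\frac{\|\Delta\|^2}{2r},2\|\Delta\|\Big).
\]
Put $a=|A|+2\mu$ and $\eta(r)=\E\min(a^2/(2r),2a)$. By dominated convergence, $\eta(r)\to0$ as $r\to\infty$. Over the safe slots, the last terms above sum to at most $\eta(r)T+o(T)$.

By \eqref{drift}, in all but finitely many safe slots the inner product has conditional mean at most
\[
-\epsilon\one\{|x|\ge r\}+\mu^2/r.
\]
Its centred sum is $o(T)$. To see this, truncate the arrivals at a level $K$. The bounded part is covered by (F1). The time average of the rest has upper limit at most $2\E[|A|;|A|>K]$ in absolute value, and $K$ is arbitrary.

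By \eqref{growth}, an aborted trial raises $\phi$ by at most $G$. At any step, the expected number of slots spent in an aborted trial is at most $N\ell_n^{-3}$, which tends to zero. By (F1), aborted trials occupy $o(T)$ slots. By Lemma \ref{over}, their values of $G$ also sum to $o(T)$. A frame raises $\phi$ by at most $Z^2/(2r)$, or by at most $G$ if it is overloaded.

Sum over all steps, and use $\phi\ge0$, \eqref{frames} and Lemma \ref{over}. The number of safe slots before $T$ with $|Q|\ge r$ is at most
\[
\epsilon^{-1}\big(\eta(r)+C/r\big)T+o(T).
\]
By \eqref{frames}, frames without overload contain at most $CT/r+o(T)$ such slots. Overloaded frames and aborted trials occupy $o(T)$ slots in all. Divide by $T$, and let $T\to\infty$ and then $r\to\infty$.

(b) We have $\Phi_M\le\Phi^*$ for all $M$. By Lemma \ref{tables}(b), some mixed table of level $\ell_n$ has score at most $\Phi^*+C/\sqrt{\ell_n}$. By Lemma \ref{est}, the chosen one has $\hat J\le\Phi^*+o(1)$. It is therefore accepted for all large $n$, and its true score is $J\le\Phi^*+o(1)$.

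Once $\sqrt{\ell_n}$ exceeds the constant of Lemma \ref{cost}, the fraction in that lemma is at most $J+C/\ell_n$. Hence $\limsup_T\Phi(D(T))\le\Phi^*$. Theorem \ref{converse} gives the matching lower bound for every policy.
\end{proof}

\begin{cor}\label{qos}
In the setting of Theorem \ref{main}, let $\E|A|^2<\infty$ and $p_0>0$. For $d\in(0,\infty)^F$, the following are equivalent.
\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
\item Some distributed policy meets $d$.
\item Some distributed policy has $\limsup_T\E D_f(T)\le d_f$ for all $f$, or has $\limsup_T D_f(T)\le d_f$ for all $f$ with positive probability.
\item $d\in\cD_L$ for every $L$.
\item LTDR, with $\Phi(D)=\max_f|D_f|/d_f$ and $\Theta=2$, meets $d$.
\end{enumerate}
The policy in (iv) is stable whether or not these conditions hold.
\end{cor}
\begin{proof}
Clearly (iv) implies (i), and (i) implies (ii). By Theorem \ref{converse}, (ii) implies (iii). Under (iii), $\Phi^*\le1$, so Theorem \ref{main}(b) gives (iv). Stability is Theorem \ref{main}(a).
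\end{proof}

Finite variance is necessary for any finite requirement to be met. Indeed, $|Q(t+1)|\ge(|Q(t)|-\mu)^++|A(t)|$, and by (F2) this single server queue has infinite mean when $\E|A|^2=\infty$. The condition $p_0>0$ holds, for example, for independent Poisson arrivals.

\section{Approximation Results}
For bounded arrivals, $\Phi_L$ is the value of a finite convex program. We now bound its distance from the optimum over all distributed policies.

\begin{thm}\label{approx}
In the setting of Theorem \ref{main}, let the arrivals be bounded and let $p_0>0$. Then $\Phi^*<\infty$, and
\[
0\le\Phi^*-\Phi_L\le C/\log L\qquad(L\ge2).
\]
If $\Phi$ is a sum of delays with positive weights, then $\Phi^*-\Phi_L\le CL^{-\beta}$ whenever $L$ is a power of two. Here $C$ and $\beta>0$ depend on the network, the input law and $\Phi$.
\end{thm}
\begin{proof}
Enlarge $\mu$ so that $|A|\le\mu$. This changes neither $\Phi_L$ nor $\Phi^*$, and it rules out overload. Use one fixed mixed table of level $\ell\ge\ell_0$ in all epochs. Lemma \ref{cost} and Theorem \ref{converse} give
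\begin{equation}
L\Phi^*\le\Psi(\E Y)+C(\E Z^2+\ell^4).\label{upper}
\end{equation}
In particular $\Phi^*<\infty$. For large $M$, apply \eqref{upper} to the mixed table of Lemma \ref{tables}(b) with $\ell=\lfloor\log_4M\rfloor$. Since $\Phi_M\le\Phi^*$ and $L\ge\ell^5$, we get $\Phi^*\le\Phi_M+C/\ell$. This proves the first bound.

Now let $\Phi$ be a weighted sum, so that $\Psi$ is linear on $\mathbb R_+^F$. Let $L$ be a large power of two. Then $(2\log_2L,L)$ is admissible. Take a policy that attains $\Phi_{2L}$, and put $v=\Psi(\E Y_{0,L})$ and $z=\E Z_{0,L}^2$. By \eqref{double} and the restart property,
\[
2L\Phi_{2L}\ge L\Phi_L+v+cz.
\]
By definition, $v\ge L\Phi_L$. By Lemma \ref{tables}(a) and \eqref{upper},
\[
v+Cz\ge L\Phi^*-C\log^4L.
\]
Choose $\theta\in(0,1]$ with $\theta C\le c$. Then $v+cz\ge(1-\theta)v+\theta(v+Cz)$, and so
\[
\Phi^*-\Phi_{2L}\le\Big(1-\frac\theta2\Big)(\Phi^*-\Phi_L)+\frac{C\log^4L}{L}.
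\]
Iterating over powers of two gives the second bound.
\end{proof}

\section{Conclusion}
In a multihop network with fixed routes and i.i.d.\ inputs, a shared seed and one control bit per slot suffice for a distributed policy that is throughput optimal without prior statistics. If the arrivals have finite variance and slots without arrivals occur, the same policy meets every finite mean delay requirement that the observations of the nodes permit. The requirements that can be met are exactly those that can be met in expectation over every finite horizon.

The policy shows what is attainable, but it is not practical. It searches over all local tables, and finite horizon decentralized control is NEXP-hard in general \cite{BGIZ02}. It remains to find classes of networks in which the search can be done efficiently, and to determine how fast the optimal delays can be learned.

\end{document}
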